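# A Direct Proof of Stadium's Privacy Guarantee, with a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stadium (Tyagi et al., SOSP 2017) hides who talks to whom by adding Poisson noise to $m$ parallel mixchains. Its main theorem is that a round is differentially private, with a $\sqrt m$ saving in $\epsilon$ when output chains are random. The original proof treats link counts and dead-drop counts separately, then joins them through a posterior bound and an extremal lemma.

This paper proves privacy directly, from one likelihood ratio, one first-order expansion, and textbook tail bounds. We assume $\delta\le 1/2$ and that every observed count has mean noise at least a large constant times $\ln(m/\delta)$. Our bound has an additional routing term, whose constant we do not compute. Some correction is unavoidable, since we show that the original end-to-end bound is false for certain parameters. Our bound is at least as strong as the original when the two kinds of noise are comparable and the mean noise per link is a sufficiently large multiple of $m+\ln(1/\delta)$.

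## KEYWORDS

differential privacy, mixnet, Poisson noise, likelihood ratio

## 1 INTRODUCTION

An observer who cannot read messages can still count them. In Stadium [1], the observer counts the messages on each link between mixchains, and the dead-drops that receive one message or two. Servers add noise so that these counts reveal little about whether Alice is talking to Bob.

Tyagi et al. argue this in five stages [1, §8 and Appendix B]. They analyze a scalar Poisson mechanism, bound the posterior of Alice's output chain, analyze a multidimensional mechanism with one or two increments, find the worst posterior, and compose the results. We know of no other proof of their guarantee.

This paper replaces those stages with a single calculation. Given the dead-drop counts at an output chain, its noise messages come from independent, uniformly random input chains. The likelihood of the whole observation therefore has a closed form. When talking is compared with not talking, the link counts cancel to first order. Only two totals remain: the numbers of single and double accesses.

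We do not recover the original bound for all parameters, and no proof can. Partners share an output chain, which correlates their link counts, and the original analysis does not charge for this. Our theorem includes a term for it and assumes a minimum amount of noise. Because it has an unspecified absolute constant, it neither certifies nor refutes the numerical settings in [1, Figure 5].

Our contributions are:

- A direct proof of single-round privacy for the joint observation, assuming mean noise $\Omega(\ln(m/\delta))$ on every count (Theorem 4.1).
- One coupling that gives both Poisson mechanism theorems of [1] with their exact constants, in the direction proved there and for total mean at least 1 (Theorem 4.2).
- A lower bound, for large $m$ and mean link noise at least 1, showing that a routing term is needed (Theorem 4.3).

## 2 GOALS

### 2.1 Threat Model

We study the mechanism defined in [1, §7–8] and take the cryptographic layer as given. There are $m$ input chains and $m$ output chains. A message passes through one of each and reaches a dead-drop hosted by its output chain. Each dead-drop in use receives either one message, a *single*, or two, a *pair*. The adversary knows every user's input chain and sees the counts listed in §3.1.

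### 2.2 Privacy

**Definition 2.1.** A round is $(\epsilon,\delta)$-differentially private if the laws $P,P'$ of the observation in any two adjacent instances satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every set $S$.

Two symmetric notions of adjacency appear in [1], and we treat both.

**Random paths** [1, B.5]. Alice and Bob use input chains $i$ and $j$, possibly equal. When *talking*, they form a pair at a uniformly random output chain. When *idle*, they form singles at two independent, uniformly random output chains.

**Fixed paths** [1, §8]. All paths are fixed, and one user changes her output chain, her dead-drop, or both.

Users unaffected by the change add an independent vector to the observation, with the same law in both instances. This is post-processing, so we omit them.

## 3 DIFFERENTIALLY PRIVATE ROUTING

### 3.1 Observable Variables

For each output chain $x$, the adversary sees the number $A_x$ of singles, the number $B_x$ of pairs, and the number $IO^l_x$ of messages from each input chain $l$.

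### 3.2 Noise Generation

Each output chain receives $\mathrm{Pois}(m\lambda_1)$ noise singles from each input chain. It also receives $\mathrm{Pois}(m\lambda_2)$ noise pairs from each ordered pair of input chains. All these numbers are independent. The mean noise in $A_x$, $B_x$ and $IO^l_x$ is, respectively,

$$\alpha=m^2\lambda_1,\qquad \beta=m^3\lambda_2,\qquad \mu=(\alpha+2\beta)/m .$$

Here $\mu$ counts both members of a pair, whereas [1, Table 1] lists $(\alpha+\beta)/m$. If some servers are dishonest, $\alpha$ and $\beta$ count only honest noise. Put $\kappa=\min(\alpha,\beta,\mu)$.

## 4 PRIVACY ANALYSIS

This section states the results and explains them. Appendix A contains the proofs.

### 4.1 A Single Round

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $c\ge1$ and $\kappa\ge C(c^2+\ln m)$, then a round of Stadium is $(\epsilon,\delta)$-differentially private with $\delta=e^{-c^2/2}$ and*

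*(a) for random paths, $e^\epsilon=1+c\sigma+C\rho$, where*

$$\sigma=\sqrt{\frac4{m\alpha}+\frac1{m\beta}},\qquad \rho=\frac1\kappa\left(\frac c{\sqrt m}+\frac{c^2}m\right);$$

*(b) for fixed paths, $e^\epsilon=1+Cc/\sqrt\kappa$.*

To see why (a) holds, consider one output chain. Let $a$ and $b$ be its single and double access counts divided by their means. Let $f$ and $g$ be $m$ times the fractions of its messages that come from chains $i$ and $j$. All four are close to 1.

Alice and Bob's pair multiplies the likelihood by about $bfg$. Their singles multiply it by $af$ and $ag$. The routing factors $f$ and $g$ occur once on each side, so the first-order difference is $(b-1)-2(a-1)$. Its average over the $m$ chains has standard deviation $\sigma$, and $\rho$ accounts for the second-order terms.

**Comparison with the original bound.** Fix a common parameter $c\ge1$. Even before any penalty for uneven routing, the analysis in [1] charges separately for three dead-drop counts. Its parameters satisfy

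$$e^\epsilon\ge 1+c\left(\frac2{\sqrt{m\alpha}}+\frac1{\sqrt{m\beta}}\right),\qquad \delta\ge e^{-c^2/2}.$$

For $x,y>0$ we have $x+y-\sqrt{x^2+y^2}\ge\frac12\min(x,y)$. Hence, under its hypothesis, (a) is at least as strong whenever

$$\kappa\ge 2C\,(1+c/\sqrt m)\sqrt{\max(\alpha,\beta)} .$$

If $\alpha$ and $\beta$ are within a fixed ratio, this condition and the hypothesis both hold once $\mu$ is a sufficiently large multiple of $m+c^2$.

**Other partners and multiple rounds.** With random paths, passing through the idle instance compares two different partners with parameters $(2\epsilon,(1+e^\epsilon)\delta)$. Multiple rounds are handled as in [1]. By adaptive composition [2, Theorem 3.20], $k$ rounds have parameters $\epsilon\sqrt{2k\ln(1/d)}+k\epsilon(e^\epsilon-1)$ and $k\delta+d$, for any $0<d<1$.

### 4.2 The Poisson Mechanism

Theorem 4.1 does not use the Poisson mechanism theorems of [1], but they have a short common proof. Write $e_x$ for the $x$th unit vector.

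**Theorem 4.2.** *Let $N$ have $m$ independent $\mathrm{Pois}(\lambda)$ coordinates. Let $X$ be an independent random index whose most likely value has probability $p_{\max}$. Put $\Lambda=\lambda/p_{\max}$ and $\delta(t)=e^{-\Lambda}(e/t)^{t\Lambda}$. For every set $S$,*

*(i) $\Pr[N+e_X\in S]\le t\Pr[N\in S]+\delta(t)$ if $t>1$ and $\Lambda\ge1$;*

*(ii) $\Pr[N\in S]\le t^{-1}\Pr[N+e_X\in S]+\delta(t)$ if $0<t<1$.*

With $t=1+c/\sqrt\Lambda$, part (i) gives exactly the parameters of [1, Theorem 8.1] when $m=1$, and of [1, Theorem 8.2] when $X$ is uniform. With $t=1-c/\sqrt\Lambda$, part (ii) gives the reverse bound of [1, B.3]. A nonuniform $X$ needs no extremal lemma.

Those theorems are stated in [1] without a direction or a lower bound on the mean, and they need both qualifications. Take $m=1$. If $t\Lambda=1/2$ and $\Lambda\to0$, the set $S=\{1\}$ violates (i). In the reverse direction, $S=\{0\}$ forces an additive error of at least $e^{-\Lambda}$, whereas the error in (i) tends to 0 as $t\to\infty$.

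### 4.3 The Cost of Sharing an Output Chain

**Theorem 4.3.** *There is an absolute constant $C'$ with the following property. If $m\ge C'$ and $\mu\ge1$, every $(\epsilon,\delta)$ guarantee for random paths satisfies*

$$e^\epsilon-1+\delta\ \ge\ \frac1{C'\mu\sqrt m}.$$

For example, take $\alpha=\beta=m^{3/2}$ and $c=\ln m$, with $m$ large. The posterior bound in [1, B.2 and B.4] is then $p_{\max}=O(1/m)$. The analysis there yields $\epsilon=O(m^{-5/4}\ln m)$ and $\delta=e^{-\Omega(\ln^2m)}$. But $\mu=3\sqrt m$, so Theorem 4.3 requires $e^\epsilon-1+\delta=\Omega(1/m)$. The original bound is therefore false for these parameters. Theorem 4.1 gives $\epsilon=O(m^{-1}\ln m)$.

The gap is in [1, B.5]. That step uses the link counts to form a posterior, but never compares their own laws in the two instances.

## 5 RELATED WORK

**Private messaging.** The closest work is Stadium [1], from which we take the model and the idea of comparing both instances with noise alone. Its dead-drop design comes from Vuvuzela [3]. Karaoke [4] is a later system with a different protocol and privacy argument. Ingo, Druschel and Garg [5] analyze parallel mixnets without noise through the variance of the adversary's posterior.

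**Likelihood ratios.** Reducing privacy to a sum of independent likelihood ratios is the method behind the privacy blanket of Balle et al. [6]. Averages of such ratios also govern random allocation, as in Feldman and Shenfeld [7]. Luo, Wang and Yi [8] compute a multinomial ratio like (1) below for a balls-into-bins mechanism. What we add is the joint formula for Stadium and the cancellation of its routing factors.

**Poisson noise.** Ghazi et al. [9] analyze the scalar Poisson mechanism with different constants. Poisson splitting is classical [10]. Our use of it to reduce an observation to a count is in the spirit of the post-processing argument of Feldman, McMillan and Talwar [11].

## 6 CONCLUSION

Stadium's link counts and dead-drop counts are easier to analyze together than apart. With enough noise, the first-order leakage is that of two Poisson totals. The shared output chain contributes at second order, and this contribution cannot in general be dropped.

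## A PRIVACY PROOFS

### A.1 Preliminaries

A bar denotes an average over the $m$ output chains. Constants in $O(\cdot)$ are absolute and do not depend on $C$, which is chosen last. We use three standard bounds. For $y>0$, each fails with probability at most $2e^{-y}$.

- **Poisson sums** [12, §2.2 and §2.4]. Let $Z$ be a linear combination of independent Poisson variables, with variance $V$ and coefficients of absolute value at most $M$. Then $|Z-\mathbb EZ|\le\sqrt{2Vy}+My$.
- **Hoeffding** [13, §2.6]. If $Y_1,\dots,Y_m$ are i.i.d. and $\Pr[|Y_1|>h]\le10e^{-h^2/\theta^2}$ for all $h\ge0$, then $\bar Y-\mathbb EY_1=O(\theta\sqrt{y/m})$.
- **Bernstein** [13, §2.8]. If instead $\Pr[|Y_1|>h]\le10e^{-h/\theta}$, then $\bar Y-\mathbb EY_1=O(\theta\sqrt{y/m}+\theta y/m)$.

### A.2 One Output Chain

Let $Q$ be the law of the noise alone. Under $Q$ the output chains are i.i.d. Fix one and drop its subscript.

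By Poisson splitting, $A\sim\mathrm{Pois}(\alpha)$ and $B\sim\mathrm{Pois}(\beta)$ are independent. Given them, the $n=A+2B$ messages have independent uniform input chains. The probability of an observation is thus

$$\frac{e^{-\alpha}\alpha^A}{A!}\cdot\frac{e^{-\beta}\beta^B}{B!}\cdot\frac{n!}{m^n\prod_l IO^l!}.$$

Now add $s$ singles and $d$ pairs, with $k_l$ of these $k=s+2d$ messages coming from input chain $l$. This shifts the counts, so the likelihood ratio against noise alone is

$$\frac{(A)_s}{\alpha^s}\cdot\frac{(B)_d}{\beta^d}\cdot\frac{m^k\prod_l(IO^l)_{k_l}}{(n)_k}. \tag{1}$$

Here $(n)_k=n(n-1)\cdots(n-k+1)$, and the ratio is 0 if any numerator vanishes.

At most three users will be involved. Let $\Delta$ be $\kappa^{-1/2}$ plus the largest of $|A/\alpha-1|$, $|B/\beta-1|$ and $|IO^l/\mu-1|$, where $l$ ranges over their input chains. With up to three messages added to the noise,

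$$\Pr[\Delta>h]\le10e^{-\kappa h^2/64}\qquad(0\le h\le1). \tag{2}$$

Indeed, (2) is trivial for $h<8/\sqrt\kappa$. For larger $h$, the event requires one of at most five noise counts to have relative deviation above $h/2$. Each count is a Poisson sum with coefficients 1 or 2 and mean at least $\kappa$. Apply the Poisson bound with $y=\kappa h^2/64$.

Call the chain *typical* if $\Delta\le\eta$, for a small absolute constant $\eta$. Since $n/(m\mu)$ is a weighted average of $A/\alpha$ and $B/\beta$, on a typical chain the quantities

$$a=A/\alpha,\qquad b=B/\beta,\qquad m\,IO^l/n$$

are all $1+O(\Delta)$, for the same $l$ as above. For $k\le3$, replacing the falling factorials in (1) by powers costs a factor $1+O(1/\kappa)=1+O(\Delta^2)$. In particular, (1) is $1+O(\Delta)$.

### A.3 Adjacent Instances

*Proof of Theorem 4.1(a).* Let $u,v,w,z$ be the ratios (1) for Alice's single, Bob's single, their pair, and both singles at the same chain. Averaging over output chains gives the exact likelihood ratios against $Q$:

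$$L_{\rm talk}=\bar w,\qquad L_{\rm idle}=\frac1{m^2}\Big(\sum_{x\ne x'}u_xv_{x'}+\sum_xz_x\Big)=\bar u\,\bar v+\frac1m\,\overline{z-uv}.$$

Let $G$ be the event that every chain is typical. Fix $\eta$ small enough that both ratios lie within $1/32$ of 1 on $G$. Put $\gamma=10e^{-\kappa\eta^2/64}$. For large $C$, the hypothesis on $\kappa$ gives $m\gamma\le\delta/(2\kappa)$. By (2), $G$ fails with probability at most $\delta/2$ in either instance.

Write $\tau=c/\sqrt{m\kappa}\le1$. Note that $1/(m\kappa)\le\tau^2\le\rho\le2\tau$ and $c\sigma\le\sqrt5\,\tau$.

**Cancellation.** Put $f=m\,IO^i/n$ and $g=m\,IO^j/n$. On a typical chain, whether or not $i=j$,

$$u=af,\qquad v=ag,\qquad w=bfg+O(1/\kappa),\qquad z=uv+O(1/\kappa).$$

Expand around $a=b=f=g=1$. The constant and linear terms cancel in

$$R:=w-u-v-b+2a,$$

so $R=O(\Delta^2)$. With $Z=\bar b-2\bar a+1$, we have on $G$

$$L_{\rm talk}-L_{\rm idle}=Z+\bar R-(\bar u-1)(\bar v-1)+O(\tau^2). \tag{3}$$

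**Concentration.** Work under $Q$ and take $y=c^2/2$. The variable $Z$ is a centered Poisson sum with variance $\sigma^2$ and coefficients at most $2/(m\kappa)$ in absolute value.

Truncate $R$, $u-1$ and $v-1$ by setting them to zero on atypical chains, which changes nothing on $G$. By (2), the truncated $R$ meets Bernstein's condition with $\theta=O(1/\kappa)$. The other two meet Hoeffding's condition with $\theta=O(1/\sqrt\kappa)$.

The three truncated means are $O(\gamma)=O(\tau^2)$. To see this, observe that each of $1,u,v,w,a,b$ is the likelihood ratio for adding at most two messages. For $a$ and $b$, add a single or a pair with uniformly random input chains. By (2), each ratio therefore integrates over the typical event to a number in $[1-\gamma,1]$. In each of $R$, $u-1$ and $v-1$, the coefficients of these ratios sum to zero.

The bounds of A.1 now give an event $E$ with $Q(E)\le8\delta$ such that, on $G\setminus E$,

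$$|Z|\le c\sigma+\tau^2,\qquad \bar R=O(\rho),\qquad \bar u-1=O(\tau),\qquad \bar v-1=O(\tau).$$

**Comparison.** On $G\setminus E$, equation (3) gives $|L_{\rm talk}-L_{\rm idle}|\le c\sigma+O(\rho)$. Both ratios are $1+O(\tau)$ there, and both are at least $31/32$. Their quotient, in either order, is thus at most

$$1+(c\sigma+O(\rho))(1+O(\tau))=1+c\sigma+O(\rho)\le e^\epsilon .$$

On $G\cap E$ they differ by at most $1/16$. Split any set $S$ along $G\setminus E$, $G\cap E$ and the complement of $G$. For the two laws $P,P'$ in either order,

$$P(S)\le e^\epsilon P'(S)+\frac{8\delta}{16}+\frac\delta2=e^\epsilon P'(S)+\delta.\qquad\square$$

*Proof of Theorem 4.1(b).* Only the changing user and her old and new partners are affected. They send at most three messages, to at most two output chains. Each instance's likelihood ratio is thus a product of at most two ratios (1).

Take $h=16c/\sqrt\kappa$, which is at most $\eta$ for large $C$. By (2), in either instance both chains have $\Delta\le h$ except with probability $20e^{-4c^2}\le\delta$. On that event both likelihood ratios, and their quotients, are $1+O(h)$. $\square$

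### A.4 Poisson Mechanism

*Proof of Theorem 4.2.* Write $p_x=\Pr[X=x]$. Throw $K\sim\mathrm{Pois}(\Lambda)$ balls independently according to $p$, then add an independent $\mathrm{Pois}(\lambda-\Lambda p_x)$ to each coordinate $x$. The result has the law of $N$. The same procedure with $K+1$ balls gives $N+e_X$. By post-processing, it suffices to compare $K$ with $K+1$.

Put $r=t\Lambda$. Since $(k+1)\Pr[K=k+1]=\Lambda\Pr[K=k]$, the smallest additive errors for this comparison in (i) and (ii) are

$$\mathbb E\Big(1-\frac r{K+1}\Big)_+\qquad\text{and}\qquad\mathbb E\Big(1-\frac Kr\Big)_+ .$$

In each case the integrand is at most $t^{K-r}$, whose expectation is $\delta(t)$. This is immediate where the integrand vanishes or $t^{K-r}\ge1$. The only remaining case is (i) with $r-1<K<r$. There the integrand is less than $1/r\le1/t\le t^{K-r}$, using $\Lambda\ge1$. $\square$

### A.5 Lower Bound

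*Proof of Theorem 4.3.* Take $i\ne j$ and no other users. Let $I_x$ and $J_x$ be the noise in $IO^i_x$ and $IO^j_x$, minus $\mu$. These are centered Poisson sums with coefficients 1 or 2. Each has variance at most $2\mu$ and fourth moment at most $8\mu+12\mu^2\le20\mu^2$. Their covariance is $2\beta/m^2\le\mu/m$. By independence across chains,

$$W=\frac1{\mu\sqrt m}\sum_xI_xJ_x\qquad\text{satisfies}\qquad\mathbb EW^2\le21 .$$

If Alice goes to chain $X$ and Bob to chain $Y$, the same statistic computed from the observed counts is $W+D$, where

$$D=\frac{J_X+I_Y+\mathbf 1[X=Y]}{\mu\sqrt m},\qquad\mathbb ED^2=O\Big(\frac1{\mu m}\Big).$$

Taylor's theorem gives

$$\mathbb E\arctan(W+D)=\mathbb E\arctan W+\mathbb E\frac D{1+W^2}+O\Big(\frac1{\mu m}\Big).$$

In both instances, $X$ and $Y$ are each uniform and $(X,Y)$ is independent of the noise. The terms $J_X$ and $I_Y$ therefore contribute equally to both. However, $\Pr[X=Y]$ is 1 when talking and $1/m$ when idle. By Jensen's inequality, $\mathbb E(1+W^2)^{-1}\ge1/22$, so the two expectations differ by at least

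$$\frac{1-1/m}{22\,\mu\sqrt m}-O\Big(\frac1{\mu m}\Big).$$

For large $m$ this is $\Omega(1/(\mu\sqrt m))$. The range of $\arctan$ has length $\pi$, so the total variation distance between the instances is also $\Omega(1/(\mu\sqrt m))$. Definition 2.1 bounds that distance by $e^\epsilon-1+\delta$. $\square$
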